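# Privacy Amplification by Iteration for Gradient Descent–Ascent with Noise on One Player

Claude

*Autonomous unpublished manuscript*

## Abstract

When a generative adversarial network is trained privately, only the discriminator sees the data and receives noise. The generator is updated without noise, and its last iterate is published. Composition then charges for all $T$ steps. For noisy gradient descent with stepsize $\eta$ on smooth $\mu$-strongly convex losses, the last iterate is known to cost only $O(N)$ steps, where $N=1/(\eta\mu)$. We determine whether this amplification survives in smooth, strongly convex–strongly concave games with noise on one player.

In general it does not. There is a fixed analytic game with two scalar players whose final generator asymptotically attains the composition bound, up to a factor arbitrarily close to one.

If the generator's payoff is quadratic with a fixed bilinear coupling, the privacy loss converges. Its worst-case value is $\Theta(\min\{T,N(\nu+\log\kappa)\})$ steps, where $\kappa$ is the condition number and $\nu$ is an effective dimension of the generator. The upper bound allows nonquadratic private losses and any rank or conditioning of the coupling. For general games, generator noise of relative size $\chi\le1$ gives the tight bound $\Theta(\min\{T,N\log(2/\chi)\})$.

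## 1 Introduction

*Gradient descent–ascent* (GDA) approaches a problem $\min_x\max_y L(x,y)$ by letting two players take gradient steps in opposite directions. In several learning problems the private data concern only one player:

$$L(x,y)=\Phi(x,y)-h(y),$$

with $\Phi$ public and $h$ private. The main example is a generative adversarial network (GAN), so we call $x$ the *generator* and $y$ the *discriminator*.

This structure is convenient for differential privacy. Gaussian noise is added to the discriminator's gradient, and the generator is private by post-processing [XLW+18, BKZ23]. The analyses that we know of then apply composition. They pay for publishing every discriminator update, although only the final generator is released.

For minimization, this payment is avoidable. Privacy amplification *by iteration* [FMTT18, BBGG19] shows that later noise hides earlier data when the updates are contractive. As a result, the privacy loss of the last iterate converges as the number of steps grows [CYS21, YS22, AT22, BSA24]. The same argument covers strongly convex–strongly concave games if *both* players receive noise.

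The closest result with an un-noised variable is due to Chan, Xie and Zhao [CXZ24]. They prove amplification for gradient ADMM, whose dual variable receives no noise. Their constraint matrix has the form $[I\mid D]$, so the primal noise reaches every dual coordinate one step later. In a game, the coupling may be nonlinear or rank deficient, and the generator may be much larger than the discriminator. To our knowledge, it was open whether the privacy loss converges in this setting.

**Our Contribution.** We answer this question with matching upper and lower bounds. Two issues determine the answer.

- *Contraction does not imply forgetting.* An un-noised coordinate can converge to zero while its logarithm records a running sum of all past noisy gradients. This makes composition tight for a well-conditioned game.
- *Noise may reach the generator very weakly.* Even for linear dynamics, some directions can have arbitrarily small variance. We measure a difference between two runs by the least noise energy that can produce it. The linear dynamics are non-expansive in this norm. Von Neumann's inequality shows that they contract after a delay that depends only on their eigenvalues.

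**Our Informal Statements.** We measure privacy loss in *steps*, so that composition gives $T$. Let $N=1/(\eta\mu)$. For a generator with constant Hessian $Q$, let $\nu=\sum_j\mu/q_j$, summed over the distinct eigenvalues of $Q$.

| Setting | Worst-case loss in steps | Reference |
|---|---|---|
| Noise $\sigma$ on both players | $\Theta(\min\{T,N\})$ | known |
| No generator noise, general game | $\Theta(T)$, with asymptotic constant $1$ | Theorem 5.1, Theorem 7.1(c) |
| No generator noise, quadratic generator | $\Theta(\min\{T,N(\nu+\log\kappa)\})$ | Theorem 6.1 |
| Generator noise $\tau\le\sigma$, general game | $\Theta(\min\{T,N\log(2\sigma/\tau)\})$ | Theorem 7.1 |

When $Q$ has distinct eigenvalues, $N\nu=\operatorname{tr}(Q^{-1})/\eta$. Thus the memories of the generator's modes add up. Dependence on the generator's size also occurs in generic smooth games (Corollary 6.4). Finally, a nonlinear coupling of full rank is enough for convergent privacy, at a cost logarithmic in its smallest singular value (Theorem 7.1(b)).

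**Limitations.** We consider unconstrained games, simultaneous updates and exact arithmetic. Our lower bounds read very fine details of the generator. Theorem 7.1(a) shows that any lower bound far above $N$ must do so.

**Paper Organization.** Section 2 discusses related work, and Section 3 fixes the model. Section 4 describes the coupling method. Sections 5 and 6 treat general games and quadratic generators. Section 7 gives two conditions that restore amplification, and Section 8 lists remaining questions.

## 2 More Related Work

*Private Min-Max Optimization.* Rates for private saddle-point problems appear in [BG24, YHL+22, ZTOH22, BGM23]. These works use composition or output perturbation. Annamalai, Ganev and De Cristofaro [AGD24] study empirically how tight the guarantees of private generative models are.

*Limits of Amplification by Iteration.* Amplification can fail for nonconvex losses [Ann24] and for the average iterate [FKT20]. Our counterexample concerns the last iterate of a strict contraction. For zeroth-order methods, whose noise is also degenerate, Chien, Chen and Li [CCL26] obtain convergent privacy by adding isotropic noise.

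*Couplings with Degenerate Noise.* Shifting the noise until two runs meet is the method of [FMTT18, AT22, AC23]. It was applied to degenerate diffusions in [GW12]. Two devices that we use appear in the privacy analysis of [CXZ24]: a norm adapted to the joint iteration, and masking an un-noised variable with the noise of more than one step. Theorem 7.1(b) is a nonlinear form of their two-step argument.

*Memory of Linear Systems.* Bounds on powers of a contraction through Blaschke products go back to Pták and Young [PY80]; see also [SRW15]. Lemma 6.2(b) is a bound of this type. Identities related to Lemma 6.3 occur in system identification [NHG99] and in the study of Fisher memory [GHS08]. We prove the forms that we need.

## 3 Preliminaries

### 3.1 GDA with One-Sided Noise

Write $z=(x,y)\in\mathbb R^k\times\mathbb R^d$. Step $t$ uses the payoff $L_t(x,y)=\Phi_t(x,y)-h_t(y)$, where $h_t$ is the private loss of the current batch. The functions $\Phi_t$ and the initial point $z_0$ are public. For $t=0,\dots,T-1$,

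$$x_{t+1}=x_t-\eta\nabla_xL_t(z_t),\qquad y_{t+1}=y_t+\eta\big(\nabla_yL_t(z_t)+\xi_t\big),$$

where the $\xi_t\sim\mathcal N(0,\sigma^2I_d)$ are independent. Let $F_t=(\nabla_xL_t,-\nabla_yL_t)$, and let $E$ be the matrix of the map $y\mapsto(0,y)$.

**Assumption 3.1.** Each $L_t$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, and $F_t$ is $M$-Lipschitz. Moreover, $\kappa:=M/\mu\ge4$ and $0<\eta\le\mu/M^2$.

This assumption holds throughout. We write

$$\theta=\eta\mu\le\tfrac1{16},\qquad N=1/\theta,\qquad \rho=1-\theta/2.$$

Note that $\eta M\le1/4$. Since $F_t$ is $\mu$-strongly monotone, the map $z\mapsto z-\eta F_t(z)$ has Lipschitz constant at most $\sqrt{1-2\theta+\eta^2M^2}\le\rho$.

**Definition 3.2 (Neighbors).** Two sequences $(h_t)$ and $(h'_t)$ satisfying Assumption 3.1 are *neighbors* if $\|\nabla h_t(y)-\nabla h'_t(y)\|\le\Delta$ for all $t$ and $y$.

### 3.2 Rényi Differential Privacy Background

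Let $\mathsf D_\alpha$ be the Rényi divergence of order $\alpha\ge1$, with $\mathsf D_1$ the KL divergence [Mir17]. We use the following properties [vEH14].

- It does not increase under post-processing.
- It is jointly lower semicontinuous under weak convergence.
- For $\Sigma\succ0$, $\mathsf D_\alpha(\mathcal N(0,\Sigma)\,\|\,\mathcal N(m,\Sigma))=\frac\alpha2m^\top\Sigma^{-1}m$.
- Total variation distance is at most $\sqrt{\mathsf D_1/2}$.

**Definition 3.3 (Loss in Steps).** If an output is $O$ under $(h_t)$ and $O'$ under $(h'_t)$, set

$$\Lambda_\alpha(O)=\frac{2\sigma^2}{\alpha\Delta^2}\,\mathsf D_\alpha(O\,\|\,O').$$

For lower bounds we often take $d=1$, include a term $-ay$ in $h_t$, and compare $a=0$ with $a=\Delta$. If some function of the output equals $\sum_t\omega_t(a+\xi_t)$, then for every $\alpha$,

$$\Lambda_\alpha\ge\frac{(\sum_t\omega_t)^2}{\sum_t\omega_t^2}.\tag{1}$$

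For nonnegative weights, this is at least $\sum_t\omega_t/\max_t\omega_t$.

## 4 Amplification by Iteration via Shifted Noise

Run $z_t$ with losses $h_t$ and noise $\xi_t$. Run $z'_t$ with losses $h'_t$ and noise $\xi_t+u_t$, where the *shift* $u_t$ is a function of $\xi_0,\dots,\xi_{t-1}$. The following lemma is standard.

**Lemma 4.1 (Cost of Shifts).** If $z'_T=z_T$ and $\sum_t\|u_t\|^2\le\Lambda\Delta^2$ almost surely, then $\Lambda_\alpha(z_T)\le\Lambda$ for every $\alpha\ge1$.

*Proof.* The map $\xi\mapsto\xi+u$ is a triangular bijection. The log-likelihood ratio of the law of $\xi+u$ to the law of $\xi$, evaluated at $\xi+u$, is

$$\mathcal L=\sigma^{-2}\sum_t\big(\langle u_t,\xi_t\rangle+\tfrac12\|u_t\|^2\big).$$

The Gaussian exponential martingale gives $\mathbb E e^{(\alpha-1)\mathcal L}\le\exp(\alpha(\alpha-1)\Lambda\Delta^2/(2\sigma^2))$. Now apply the algorithm with losses $h'_t$ to both noise laws. This is post-processing, and it produces the two output laws. The case $\alpha=1$ follows by a limit. ∎

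Let $e_t=z'_t-z_t$ and $p_t=\nabla h_t(y'_t)-\nabla h'_t(y'_t)$. Then $\|p_t\|\le\Delta$, and

$$\|e_{t+1}\|\le\rho\|e_t\|+\eta\|p_t+u_t\|.\tag{2}$$

This gives two basic moves.

- A *free step* sets $u_t=0$. It costs nothing and preserves $\|e_t\|\le2\Delta/\mu$.
- A *cancelling step* sets $u_t=-p_t$. It costs at most $\Delta^2$ and multiplies $\|e_t\|$ by at most $\rho$.

Using only cancelling steps gives the composition bound $\Lambda_\alpha\le T$.

We say that the iteration *forgets in $n$ steps with error $\delta'$* if, for all $T\ge n$, neighbors that agree in the last $n$ steps give laws of $z_T$ within total variation distance $\delta'$. Forgetting can be combined with any privacy accountant, including one that uses subsampling.

**Lemma 4.2 (Paying for a Window).** Suppose that batches are selected independently across steps and independently of the data, and that every selection gives neighboring loss sequences. Suppose that the iteration forgets in $n$ steps with error $\delta'$. If every run of at most $n$ consecutive steps from a fixed state is $(\varepsilon,\delta)$-differentially private, then $z_T$ is $(\varepsilon,\delta+\delta')$-differentially private for all $T$.

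*Proof.* Assume $T>n$. Consider a hybrid run that uses $h'_t$ before the last $n$ steps and $h_t$ during them. Conditioning on the batches shows that it is within $\delta'$ of the $h$-run in total variation. Conditioning on the state at time $T-n$ shows that it is $(\varepsilon,\delta)$-indistinguishable from the $h'$-run. ∎

**Technical Challenge.** Free steps create a difference in both players. Cancelling steps shrink it, but Lemma 4.1 requires it to vanish. Shifts act only on $y$, so the difference in $x$ must be removed through the coupling. The next section shows that there may be no cheap way to do this.

## 5 Failure of Privacy Amplification for General Games

**Theorem 5.1 (Composition Is Tight).** Fix $\mu,M,\eta,\sigma$ and $\epsilon_0\in(0,1)$. There are a time-independent real-analytic $\Phi$ and an initial point with the following property. Let $h(y)=\mu y^2-ay$, and compare $a=0$ with $a=\Delta=c\sigma/\sqrt T$, for any fixed $c>0$. Then for every $\alpha\ge1$,

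$$\liminf_{T\to\infty}\Lambda_\alpha(x_T)/T\ \ge\ 1-\epsilon_0 .$$

The game can be chosen in either of two forms:

(a) $k=d=1$;

(b) $k=2$, $d=1$ and $\Phi(x,y)=f(x)+x^\top By$.

The conclusion also holds if the only output is the first coordinate of $x_T$ multiplied by an independent standard Gaussian. For fixed $\Delta>0$, no $(\varepsilon,\delta)$ guarantee with $\varepsilon<\infty$ and $\delta<1$ holds for all $T$.

If the first coordinate is the scale of a Gaussian generator, this says that a single synthetic sample can be almost as revealing as the full training transcript.

We use the following case of the Breuer–Major theorem.

**Fact 5.2 ([BM83]).** Let $(Z_t)$ be a stationary standard Gaussian sequence with correlations $\varrho$ satisfying $\sum_{i\in\mathbb Z}|\varrho(i)|<\infty$. Let $G=\sum_{j\ge1}c_jH_j$, where the $H_j$ are the orthonormal Hermite polynomials and $\sum_jc_j^2<\infty$. Then $T^{-1/2}\sum_{t<T}G(Z_t)$ converges weakly to a centered Gaussian with variance $\sum_jc_j^2\sum_i\varrho(i)^j$.

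*Proof of Theorem 5.1.* For a scale $R$ chosen below, define

$$P(w,v)=\frac{\mu R^2}{4}\big(1-\cos(w/R)\big)\sin(v/R).$$

The absolute row sums of $\nabla^2P$ are at most $3\mu/4$. Hence both of the following games satisfy Assumption 3.1:

(a) $\Phi=\mu x^2+P(x,y)$, where we write $(w,v)=(x,y)$;

(b) $\Phi=\mu\|x\|^2+P(x_1,x_2)+\mu x_2y$, where we write $(w,v)=(x_1,x_2)$.

Start at $w_0=R$, with all other coordinates zero.

**The generator records a sum.** In both games,

$$w_{t+1}=w_t\Big(1-2\theta-\frac\theta4\cdot\frac{\sin(w_t/R)}{w_t/R}\,\sin(v_t/R)\Big).$$

Thus $0<w_t\le R(1-\theta)^t$. The other coordinates follow a stable linear recursion with input $a+\xi_t$, plus a forcing term from $\partial_vP$ that is $O((1-\theta)^{2t})$.

Let $(\varphi_i)_{i\ge0}$ be the response of $v$ to a unit impulse in this linear recursion. It decays geometrically and does not depend on $R$. Its sum $\bar\varphi$ is $1/(2\mu)$ in (a) and $-1/(5\mu)$ in (b).

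Extend the noise to negative times, and put $V_t=\sum_{i\ge0}\varphi_i\xi_{t-1-i}$. Then $\sum_t\mathbb E|v_t-V_t-\bar\varphi a|$ is bounded, uniformly for bounded $a$. Let $g(r)=\log(1-2\theta-\frac\theta4\sin r)$, which has bounded derivatives and $g'(0)\ne0$. Taking logarithms gives

$$\log w_T=\sum_{t<T}g\big((V_t+\bar\varphi a)/R\big)+O_{\mathbb P}(1).\tag{3}$$

**Limit distributions.** Define $S_T=T^{-1/2}\big(\log w_T-T\,\mathbb Eg(V_0/R)\big)$. Let $s^2=\operatorname{Var}V_0$, and let $c_j$ be the Hermite coefficients of $r\mapsto g(sr/R)$.

For $a=0$, Fact 5.2 gives $S_T\Rightarrow\mathcal N(0,\Sigma)$, where $\Sigma=\sum_{j\ge1}c_j^2\sum_i\varrho(i)^j$. For $a=c\sigma/\sqrt T$, Taylor's theorem and the ergodic theorem give $S_T\Rightarrow\mathcal N(m,\Sigma)$, where

$$m=c\sigma\bar\varphi\,\mathbb Eg'(V_0/R)/R.$$

Gaussian integration by parts gives $c_1=s\,\mathbb Eg'(V_0/R)/R$. Also, $s^2\sum_i\varrho(i)=\sigma^2\bar\varphi^2$. So the term $j=1$ of $\Sigma$ equals $m^2/c^2$, which has exact order $R^{-2}$ as $R\to\infty$. The other terms total $O(R^{-4})$, because

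$$\sum_{j\ge2}c_j^2\le\mathbb E\big(g(V_0/R)-g(0)-g'(0)V_0/R\big)^2=O(R^{-4}).$$

We can therefore fix $R$, independently of $c$ and $T$, so that $m^2/\Sigma\ge(1-\epsilon_0)c^2$.

**Conclusion.** Post-processing and lower semicontinuity give $\liminf_T\mathsf D_\alpha\ge(1-\epsilon_0)\alpha c^2/2$, which is the first claim. Multiplying $w_T$ by an independent Gaussian changes $\log|w_T|$ by $O_{\mathbb P}(1)$, so (3) still applies.

For fixed $\Delta$, the values $0$ and $c\sigma/\sqrt T$ give neighbors once $T$ is large. A threshold test on $S_T$ then has both error probabilities arbitrarily small if $c$ is large. This rules out a uniform $(\varepsilon,\delta)$ guarantee. ∎

## 6 Achieving Privacy Amplification for Quadratic Generators

In this section,

$$\Phi_t(x,y)=\tfrac12x^\top Qx+x^\top By+c_t^\top x .$$

The private losses $h_t$ are arbitrary subject to Assumption 3.1. Let $q_1,\dots,q_\ell$ be the distinct eigenvalues of the symmetric matrix $Q$, and set

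$$\nu=\sum_{j=1}^{\ell}\frac{\mu}{q_j},\qquad n_0=4N(4\nu+3\log\kappa+9).$$

**Theorem 6.1 (Tight Amplification for Quadratic Generators).**

(a) For all neighbors and all $\alpha\ge1$, we have $\Lambda_\alpha(z_T)\le\min\{T,11\lceil n_0\rceil\}$.

(b) For every integer $n\ge n_0$, the iteration forgets in $3n$ steps with error $e^{-(n-n_0)/(4N)}\sqrt n\,\Delta/\sigma$.

(c) Let $Q$ be any symmetric matrix with smallest eigenvalue $\mu$ and largest eigenvalue at most $M/2$. For every $T\ge1$, there are a coupling $B$ and neighbors, with $d=1$, such that for all $\alpha\ge1$,

$$\Lambda_\alpha(z_T)\ge c_0\min\{T,\ N(\nu+\log\kappa)\}.$$

Here $c_0>0$ is a universal constant.

For a ridge penalty $Q=\mu I$ we have $\nu=1$, so the loss is $O(N\log\kappa)$ in every dimension and for every coupling. In (c), the terms that exceed the usual $O(N)$ bound are obtained from the generator alone. Theorem 5.1(b) shows that the quadratic term cannot be replaced by a general smooth strongly convex function.

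### 6.1 Achieving Contraction via the Gramian Norm

Let $A$ be a matrix with spectral radius below one. Its controllability Gramian is $W=\sum_{i\ge0}A^iEE^\top(A^i)^\top$. On the $A$-invariant subspace $\mathcal V=\operatorname{range}W$, define

$$\|e\|_*^2=\min\Big\{\sum_{i\ge0}\|w_i\|^2:\ e=\sum_{i\ge0}A^iEw_i\Big\}=e^\top W^{+}e .$$

We call coordinates on $\mathcal V$ *normalized* if $W=I$ in them. In such coordinates $\|\cdot\|_*$ is the Euclidean norm, and $AA^\top+EE^\top=I$.

**Lemma 6.2 (Delayed Contraction).** Suppose that $\prod_j(A-\lambda_jI)=0$, where $\lambda_j=1-\eta q_j$ for a finite list of numbers $q_j\in[\mu,M]$, with repetitions allowed. Put $K=\exp(4\sum_j\mu/q_j)$. For every $e\in\mathcal V$:

(a) $\|Ae+Ew\|_*^2\le\|e\|_*^2+\|w\|^2$ for all $w$.

(b) $\|A^ne\|_*\le K\rho^n\|e\|_*$ for all $n\ge0$.

(c) If $K\rho^n\le1/2$, there are $w_0,\dots,w_{n-1}$, linear in $e$, with

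$$A^ne+\sum_{i<n}A^{n-1-i}Ew_i=0,\qquad\sum_{i<n}\|w_i\|^2\le\|e\|_*^2.$$

*Proof.* For (a), prepend $w$ to an optimal representation of $e$. In particular, $A$ is a contraction on the Hilbert space $(\mathcal V,\|\cdot\|_*)$.

For (b), we use von Neumann's inequality [vN51]: if $A$ is a Hilbert space contraction and $f$ is rational with no poles in the closed unit disk, then $\|f(A)\|\le\max_{|\zeta|=1}|f(\zeta)|$. Let

$$b(\zeta)=\prod_j\frac{\zeta-\lambda_j}{1-\lambda_j\zeta}.$$

Then $b(A)=0$, and $|b|=1$ on the unit circle. For $|\zeta|=\rho$ we have $|\zeta-\lambda_j|\ge\eta q_j/2$, so

$$\frac{|1-\lambda_j\zeta|^2}{|\zeta-\lambda_j|^2}=1+\frac{(1-\lambda_j^2)(1-\rho^2)}{|\zeta-\lambda_j|^2}\le1+\frac{8\mu}{q_j}.$$

Hence $\phi(\zeta)=\zeta^n/b(\zeta)$ has modulus at most $K\rho^n$ on $|\zeta|=\rho$.

On $|\zeta|>1-\theta$, write $\phi(\zeta)=\sum_{i\le n}a_i\zeta^i$. Convolve $\zeta\mapsto\phi(\rho\zeta)$ on the unit circle with the Poisson kernel of radius $\rho$. The result is

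$$\psi(\zeta)=\sum_{i\le n}a_i\rho^{\,i+|i|}\zeta^i .$$

Since the kernel is a probability density, $|\psi|\le K\rho^n$ on the unit circle. The coefficients of $\phi$ and $\psi$ agree for $i\le0$, so $\pi=\phi-\psi$ is a polynomial.

Take $f(\zeta)=\zeta^n-b(\zeta)\pi(\zeta)$. It has no poles in the closed unit disk, and $f(A)=A^n$. On the unit circle $f=b\psi$, so $|f|\le K\rho^n$ there. This proves (b).

For (c), use normalized coordinates. The $n$-step Gramian is $W_n=I-A^n(A^n)^\top\succeq\frac34I$. The least-norm solution has energy $(A^ne)^\top W_n^{-1}A^ne\le\|e\|_*^2/3$. ∎

The constant $K$ involves only eigenvalues. This is why the rank and conditioning of $B$ do not appear in Theorem 6.1.

### 6.2 Combining the Two Norms to Achieve Amplification

*Proof of Theorem 6.1(a) and (b).* In the coupling of Section 4, the difference satisfies

$$e_{t+1}=Ae_t+\eta E(r_t+p_t+u_t),\qquad A=\begin{pmatrix}I-\eta Q&-\eta B\\0&(1-\theta)I\end{pmatrix},$$

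where

$$r_t=\mu(y'_t-y_t)+\nabla_yL_t(z'_t)-\nabla_yL_t(z_t),\qquad\|r_t\|\le2M\|e_t\|.$$

The nonlinearity enters through $E$, and $e_0=0$, so $e_t\in\mathcal V$ for all $t$. Since $A$ is block triangular, Lemma 6.2 applies to the list $\mu,q_1,\dots,q_\ell$, with $K=e^{4\nu+4}$.

We also need to compare the two norms. As $\|B\|\le M$, we have $\|A^iE\|\le(1-\theta)^i+\kappa\theta i(1-\theta)^{i-1}$. The Cauchy–Schwarz inequality gives

$$\|e\|\le\Big(\sum_i\|A^iE\|^2\Big)^{1/2}\|e\|_*\le3\kappa\sqrt N\,\|e\|_* .\tag{4}$$

Fix an integer $n\ge n_0$. Set $\beta=K\rho^n$ and $\gamma=e^{-(n-n_0)/(4N)}\le1$. The inequalities $\rho^n\le e^{-n/(2N)}$, $\sqrt{n/N}\le e^{n/(4N)}$ and $120\kappa^3K\le e^{n_0/(4N)}$ give

$$120\,\kappa^3\beta\sqrt{n/N}\le\gamma.\tag{5}$$

In particular, $\beta\le1/2$. Assume that $T\ge3n$.

**Shrinking the difference.** Take free steps until time $T-3n$, followed by $2n$ cancelling steps. Throughout these steps $\|e_t\|\le2\Delta/\mu$, so the input $r_t+p_t+u_t$ has norm at most $5\kappa\Delta$. Lemma 6.2(a) and (b) give

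$$\|e_{t+n}\|_*\le\beta\|e_t\|_*+\eta\sqrt n\max_{t\le i<t+n}\|r_i+p_i+u_i\|.\tag{6}$$

For $t\le n$, part (a) of the lemma gives $\|e_t\|_*\le5\kappa\eta\sqrt n\,\Delta$. By induction with (6), $\|e_t\|_*\le10\kappa\eta\sqrt n\,\Delta$ for all $t\le T-n$.

During the second $n$ cancelling steps, (2) gives $\|r_t\|\le4\kappa\Delta\rho^n\le4\kappa\beta\Delta$. One more application of (6) yields

$$\|e_{T-n}\|_*\le14\beta\kappa\eta\sqrt n\,\Delta.\tag{7}$$

**Removing the difference.** At time $T-n$, apply Lemma 6.2(c) to $e_{T-n}$ to obtain $w_0,\dots,w_{n-1}$. For $t=T-n+i$, choose

$$u_t=w_i/\eta-r_t-p_t.$$

This shift depends only on earlier noise. It gives $e_{t+1}=Ae_t+Ew_i$, so $e_T=0$.

By (5) and (7), $\sum_i\|w_i/\eta\|^2\le\gamma^2n\Delta^2$. During these steps, Lemma 6.2(a) gives $\|e_t\|_*\le\sqrt2\,\|e_{T-n}\|_*$. Then (4), (7) and (5) give

$$\|r_t\|\le2M\cdot3\kappa\sqrt N\cdot20\beta\kappa\eta\sqrt n\,\Delta=120\kappa^3\beta\sqrt{n/N}\,\Delta\le\gamma\Delta .$$

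**Total cost.** The shifts have total energy at most

$$2n\Delta^2+(1+2\gamma)^2n\Delta^2\le11n\Delta^2.$$

Take $n=\lceil n_0\rceil$ and apply Lemma 4.1. If $T<3n$, use composition instead. This proves (a).

If the losses agree in the last $3n$ steps, then $p_t=0$ there and the energy is at most $4\gamma^2n\Delta^2$. The total variation distance is then at most $\gamma\sqrt n\,\Delta/\sigma$, which proves (b). ∎

### 6.3 A Sum Rule for the Memory of the Generator

Recall the Hautus test: $W\succ0$ if and only if no left eigenvector of $A$ annihilates $E$. When this holds, the total information about a constant input depends only on the spectrum.

**Lemma 6.3 (Sum Rule).** Suppose that $A$ has spectral radius below one and $W\succ0$. Let $m=(I-A)^{-1}E$. Then

$$\operatorname{tr}(m^\top W^{-1}m)=\operatorname{tr}\big(2(I-A)^{-1}-I\big)=\sum_j\frac{1+\lambda_j}{1-\lambda_j},$$

where the $\lambda_j$ are the eigenvalues of $A$, with multiplicity.

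*Proof.* Let $G=(I-A)^{-1}$, so that $GA=G-I$. From $EE^\top=W-AWA^\top$ we obtain

$$mm^\top=GWG^\top-(G-I)W(G-I)^\top=GW+WG^\top-W.$$

Multiply by $W^{-1}$ and take the trace. ∎

This identity also applies to nonquadratic games in the limit of small noise.

**Corollary 6.4 (Generic Games).** Let $L$ be any time-independent $C^2$ game satisfying Assumption 3.1, started at its saddle point $z^\star$. Suppose that no eigenvector of $\nabla^2_{xx}L(z^\star)$ is orthogonal to the range of $\nabla^2_{xy}L(z^\star)$. There is a unit vector $a$ such that the neighbors $h$ and $h-\Delta\langle a,\cdot\rangle$, with $\Delta=\sigma$, satisfy

$$\liminf_{T\to\infty}\ \liminf_{\sigma\to0}\ \Lambda_\alpha(z_T)\ \ge\ \frac{k+d}{d}\cdot\frac{N}{\kappa^2}.$$

The hypothesis holds for almost every Hessian at $z^\star$.

*Proof.* Let $J=DF(z^\star)$ and $A=I-\eta J$. The hypothesis and the Hautus test give $W\succ0$.

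For fixed $T$ and $\sigma\to0$, the variable $(z_T-z^\star)/(\eta\sigma)$ converges weakly to the Gaussian output of the linearized recursion. As $T\to\infty$, its covariance tends to $W$ and the difference of its two means tends to $ma$. Lower semicontinuity bounds the left side below by $a^\top m^\top W^{-1}ma$.

Choose $a$ to be a top eigenvector of $m^\top W^{-1}m$. By Lemma 6.3, the resulting value is at least $(2\eta^{-1}\operatorname{tr}J^{-1}-k-d)/d$. Strong monotonicity gives $\langle v,J^{-1}v\rangle\ge\mu\|v\|^2/M^2$, so $\eta^{-1}\operatorname{tr}J^{-1}\ge(k+d)N/\kappa^2$. The claim follows because $N/\kappa^2\ge1$. ∎

### 6.4 Achieving the Matching Lower Bound

*Proof of Theorem 6.1(c).* Take $d=1$, $c_t=0$, $z_0=0$ and $h_t(y)=\frac12H_ty^2-ay$, with $\mu\le H_t\le3M/4$. Compare $a=0$ with $a=\Delta$. We give three instances.

**The term $N$.** Take $B=0$ and $H_t=\mu$. Applying (1) to $y_T$ gives

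$$\Lambda_\alpha\ge\sum_{j<T}(1-\theta)^j\ge\tfrac12\min\{T,N\}.\tag{8}$$

For the other two instances, choose a set $\mathcal J$ indexing distinct eigenvalues of $Q$, with unit eigenvectors $v_j$. Let $B=b\sum_{j\in\mathcal J}v_j$. Assumption 3.1 holds for small $b>0$. With $\tilde x_j=-\langle v_j,x\rangle/(\eta b)$ and $\lambda_j=1-\eta q_j$, the iteration becomes

$$\tilde x_{j,t+1}=\lambda_j\tilde x_{j,t}+y_t,\qquad y_{t+1}=(1-\eta H_t)y_t+\eta(a+\xi_t)-\eta^2b^2\sum_j\tilde x_{j,t}.$$

For fixed $T$, the weights in (1) of a linear statistic of $\tilde x_T$ are continuous in $b$. It therefore suffices to prove the lower bounds for this recursion with $b=0$.

**The term $N\nu$.** By (8), we may assume that $T\ge38N$. Choose $\mathcal J$ to include the eigenvalue $\mu$ and to be maximal subject to

$$\nu_{\mathcal J}:=\sum_{j\in\mathcal J}\mu/q_j\le T/(19N).$$

Each summand is at most one, so $S:=N\nu_{\mathcal J}\ge\min\{N\nu,T/38\}$. Take $H_t=3M/4$, and put $\lambda_0=1-3\eta M/4$.

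Let $A$ be the matrix of the recursion. The $\lambda_j$ are distinct, so the Hautus test gives $W\succ0$. Work in normalized coordinates, where $E$ and $m=(I-A)^{-1}E$ are vectors. Lemma 6.3 gives

$$\|m\|^2=\sum_{j\in\mathcal J\cup\{0\}}\frac{1+\lambda_j}{1-\lambda_j}\le4S.$$

The linear functionals of $\tilde x$ are exactly those that vanish on $E$. We therefore need the component $m_\perp$ of $m$ orthogonal to $E$.

Testing $AA^\top+EE^\top=I$ on a unit left eigenvector for $\lambda_0$ gives $\|E\|^2\ge1-\lambda_0^2$. The same identity, with $Am=m-E$, gives

$$0\le\|m-A^\top m\|^2=2\langle m,E\rangle-\langle m,E\rangle^2.$$

Thus $|\langle m,E\rangle|\le2$. Since $\eta q_j\le1/8$ for $j\in\mathcal J$,

$$\|m_\perp\|^2\ge\|m\|^2-\frac4{1-\lambda_0^2}\ge\sum_{j\in\mathcal J}\Big(\frac2{\eta q_j}-1\Big)-3\ge S.$$

Next, $T\ge19N\nu_{\mathcal J}\ge N(8\nu_{\mathcal J}+11)$. By Lemma 6.2(b), the $T$-th power of $A$ has norm at most $e^{4\nu_{\mathcal J}+4}\rho^T\le1/4$.

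Consider the inner product of the final state with $m_\perp/\|m_\perp\|$. Its variance is at most $\eta^2\sigma^2$. The mean of the state after $n$ steps is $\eta a(I-A^n)m$, so the two means of this statistic differ by at least

$$\eta\Delta\big(\|m_\perp\|-\|m\|/4\big)\ge\eta\Delta\sqrt S/2.$$

Hence $\Lambda_\alpha\ge S/4$.

**The term $N\log\kappa$.** Let $\mathcal J$ index only the eigenvalue $\mu$, and put $\lambda=1-\theta$. Call $j=T-1-t$ the *age* of step $t$. At age $j$, use the curvature $H^{(j)}=\max\{\mu,M\lambda^j/2\}$. Then $\tilde x_T=\eta\sum_{j<T}\omega_j(a+\xi_{T-1-j})$, where

$$\omega_0=0,\qquad\omega_{j+1}=\lambda^j+(1-\eta H^{(j)})\,\omega_j .$$

With $\bar\omega=2/(\eta M)$,

$$\bar\omega-\omega_{j+1}=(1-\eta H^{(j)})(\bar\omega-\omega_j)+\big(\eta H^{(j)}\bar\omega-\lambda^j\big).$$

The last term is nonnegative, so $0\le\omega_j\le\bar\omega$ for all $j$. It vanishes for $j\le\frac N2\log(\kappa/2)$, and in that range $\omega_j\ge(1-\lambda^j)\bar\omega$. By (1),

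$$\Lambda_\alpha\ge\min\{T,\tfrac N2\log(\kappa/2)\}-N.$$

Together with (8), this gives $\Omega(\min\{T,N\log\kappa\})$. The best of the three instances proves (c). ∎

## 7 Extension of Privacy Amplification to General Games

We return to arbitrary $\Phi_t$. In Theorem 5.1, the influence of noise on one generator coordinate tends to zero. Amplification returns if this is prevented, either by direct noise or by a coupling of full rank.

**Theorem 7.1 (Logarithmic Cost of Weak Noise).**

(a) Add independent $\mathcal N(0,\tau^2I_k)$ noise to each generator gradient, where $0<\tau\le\sigma$. Then for all $\alpha\ge1$,

$$\Lambda_\alpha(z_T)\le\min\big\{T,\ \lceil2N\log(\sigma/\tau)\rceil+9\lceil N\rceil\big\}.$$

(b) Add no generator noise. Suppose that each $\Phi_t$ is $C^3$ with an $M_3$-Lipschitz Hessian, and that the $k$-th singular value of $\nabla^2_{xy}\Phi_t$ is everywhere at least $s>0$. Then for $n\ge2$, the iteration forgets in $n$ steps with error $2\Gamma\Delta\rho^{n-2}/\mu$, where

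$$\Gamma=\frac{4\sqrt d}{\eta^2s\sigma}+\frac{3dM_3}{\eta s^2}.$$

(c) For every $\chi\in(0,1]$ and $T\ge1$, there are scalar games $\Phi_t=\frac\mu2x^2+b_txy$ with $\chi\mu/2\le b_t\le\mu$, and neighbors, such that

$$\Lambda_\alpha(z_T)\ge c_0\min\{T,\ N\log(2/\chi)\}$$

for all $\alpha\ge1$ and every generator noise level $0\le\tau\le\chi\sigma$. Here $c_0>0$ is universal.

By Lemma 4.2, part (b) gives an $(\varepsilon,\delta)$ guarantee independent of $T$. Part (c) shows that (a) is tight and that a window of order $N\log(\mu/s)$ is necessary in (b). Letting $\chi\to0$ also shows that Theorem 6.1 needs a coupling that is fixed over time.

*Proof of (a).* We may now shift the noise of both players. Lemma 4.1 applies after rescaling the generator's noise by $\sigma/\tau$. Let $n=\lceil2N\log(\sigma/\tau)\rceil$. If $T<n+\lceil N\rceil$, use composition.

Otherwise take free steps and then $n$ cancelling steps, ending at time $T-\lceil N\rceil$. At this point $\|e\|\le2\Delta\tau/(\mu\sigma)$. With $i$ steps remaining, cancel $p_t$ and also remove a fraction $1/i$ of the difference that would result.

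The ratio $\|e_t\|/i$ does not increase, so each extra shift has norm at most $2\Delta\tau/\sigma$. Each of these steps has rescaled energy at most $9\Delta^2$, and $e_T=0$. ∎

*Proof of (b).* Using the same noise in both runs gives $\|e_{T-2}\|\le2\Delta\rho^{n-2}/\mu$. It remains to show that two steps from $z$ and from $z'$ give laws within total variation distance $\Gamma\|z-z'\|$.

After the first step, the state is $(\bar x,Y)$ with $Y\sim\mathcal N(\bar y,\eta^2\sigma^2I)$. The pair $(\bar x,\bar y)$ is a $1$-Lipschitz function of the starting point.

Fix a smooth, compactly supported test function with values in $[0,1]$. Let $G(x,y)$ be its expectation after the second step from $(x,y)$. We bound the derivatives of $\mathbb EG(\bar x,Y)$. Its gradient in $\bar y$ has norm at most $1/(\eta\sigma)$.

For a unit direction $v$ in $x$, let $C=\nabla^2_{xy}\Phi_{T-1}(\bar x,y)$ and define

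$$U(y)=\eta^{-1}C^{+}\big(I-\eta\nabla^2_{xx}\Phi_{T-1}(\bar x,y)\big)v.$$

Then $\|U\|\le1/(\eta s)$. On matrices of full row rank, the derivative of $C\mapsto C^+$ has norm at most $2\|C^+\|^2$. As $\eta s\le1$, this gives $|\operatorname{div}U|\le3dM_3/(\eta s^2)$.

By the choice of $U$, the next generator has derivative zero along $(v,U)$. The mean of the next discriminator has derivative of norm at most $\|(v,U)\|$, and fresh noise is added to it. Hence, for almost every $y$,

$$|\partial_vG+\langle U,\nabla_yG\rangle|\le\frac{2}{\eta^2s\sigma}.$$

Since $G$ is Lipschitz and takes values in $[0,1]$, Gaussian integration by parts gives

$$\big|\mathbb E\langle U,\nabla_yG\rangle\big|=\Big|\mathbb E\,G\cdot\Big(\frac{\langle U,Y-\bar y\rangle}{\eta^2\sigma^2}-\operatorname{div}U\Big)\Big|\le\frac{\sqrt d}{\eta^2s\sigma}+\frac{3dM_3}{\eta s^2}.$$

The three bounds sum to at most $\Gamma$. Integrate along the segment between the two values of $(\bar x,\bar y)$, and take the supremum over test functions. ∎

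*Proof of (c).* Take $h_t(y)=\frac\mu2y^2-a_ty$, $z_0=0$ and $\lambda=1-\theta$. Let $\zeta_t$ be the generator's noise. In the complex variable $Z=x+\mathrm iy$,

$$Z_{t+1}=(\lambda+\mathrm i\eta b_t)Z_t+\eta\big(\zeta_t+\mathrm i(a_t+\xi_t)\big).$$

Let $n$ be the largest integer with $\lambda^n\ge\chi$. Then $n\ge\frac N2\log(1/\chi)-1$ and $\lambda^n\le2\chi$. At age $j$, set $\eta b_t=\lambda\tan\vartheta_j$, where

$$\vartheta_j=\chi\theta\lambda^{-j-1}\ \ (j<n),\qquad\vartheta_j=\chi\theta\ \ (j\ge n).$$

All angles lie in $[\chi\theta,\theta]$, so $\chi\mu/2\le b_t\le\mu$. Every multiplier has squared modulus at most $1-\theta$.

The input of age $j$ is eventually multiplied by $R_je^{\mathrm i\phi_j}$, where $\phi_j=\sum_{i<j}\vartheta_i$ and $R_j=\lambda^j/\prod_{i<j}\cos\vartheta_i$. For $j\le n$,

$$\phi_j=\chi(\lambda^{-j}-1)\le1,\qquad\lambda^j\le R_j\le e^{\theta}\lambda^j\le2\lambda^j.$$

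The weight of $a_t+\xi_t$ in $-x_T/\eta$ is $R_j\sin\phi_j$. For $j\le n$ it lies in $[\chi(1-\lambda^j)/2,\ 2\chi]$. Moreover, $\sum_{j\ge n}R_j^2\le16\chi^2N$ and $\sum_jR_j^2\le N$.

Let $n'=\min\{T,n\}$, and first suppose that $n'\ge2N$. Compare $a_t\equiv0$ with the sequence that equals $\Delta$ in the last $n'$ steps and zero before. The two means of $x_T/\eta$ differ by at least $\Delta\chi(n'-N)/2\ge\Delta\chi n'/4$. The common variance is at most

$$\sigma^2\chi^2(4n'+16N)+\tau^2N\le13\sigma^2\chi^2n'.$$

Hence $\Lambda_\alpha\ge n'/208$, which proves the claim in this case.

If $n'<2N$, the claimed bound is $O(\min\{T,N\})$. Put the signal $\Delta$ in the last $\min\{T,\lfloor N\rfloor\}$ steps, and use $y_T/\eta$. Each signal weight is $R_j\cos\phi_j\ge e^{-2}\cos1$, and the variance is at most $\sigma^2\min\{T,N\}$. This gives $\Lambda_\alpha=\Omega(\min\{T,N\})$. ∎

## 8 Potential Improvements

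- *Dependence on $\kappa$.* The $N\log\kappa$ lower bound uses batch losses whose curvature changes over time. We have not determined whether this term is needed for a single fixed loss. The $N\nu$ lower bound and Theorem 5.1 already use a fixed loss.
- *Dependence on $d$.* Theorem 7.1(b) gives a window with an additive $N\log d$ term. Our lower bound does not account for it.
- *Constraints.* Projections destroy the linear structure used in Section 6. A constrained version of Theorem 6.1 would need a different argument.

## 9 Conclusion

With noise on the discriminator alone, the final generator of a strongly contractive game can attain the full composition bound. For quadratic generators with a fixed coupling, the loss converges, and its worst-case order is $N(\nu+\log\kappa)$ steps. For general games, any positive generator noise restores convergence, at a cost logarithmic in the ratio of the two noise levels.
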